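# Sharp Inductivity Thresholds for a Unique Stable Power Flow in Lossless Inverter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Output inductors raise the network inductivity ratio of a grid to $1+\kappa$ times the ratio of its lines. How large must $\kappa$ be to exclude coexisting stable power flows, whatever the topology? We answer this question for droop-controlled inverters with equal, fixed source voltage magnitudes, in the lossless approximation. For $n$ identical inductors and arbitrary power set points, the threshold is $(c_*+o(1))\ln n$ as $n\to\infty$, where
$$c_*=\frac{1}{4\ln(1+\pi/\sqrt8)}\approx0.335 .$$
Logarithmic growth remains necessary under any fixed positive bound on the normalized set points. For zero set points, the threshold over all network sizes is exactly $1/2$: raising the inductivity ratio by 50% makes every connected network synchronize from almost every initial state. This halves the gain required by the known condition number criterion.

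## I. Introduction

A meshed power network can have several stable operating points for the same power injections. These typically differ by flows circulating around its cycles [3], [4], and a large disturbance can move the grid from one to another.

Output inductors are a possible remedy. Monshizadeh, Monshizadeh, De Persis, and van der Schaft [1] measured how far such inductors diffuse into a grid by the *network inductivity ratio* $\Psi_{\rm NIR}$, and expressed it through an algebraic connectivity. They also noted that the Kron-reduced network is a complete graph. As $\Psi_{\rm NIR}$ grows, droop-controlled inverters [2] on a fixed network therefore approach mean-field Kuramoto oscillators. In the classical mean-field model, at most one phase-locked state is asymptotically stable [5]. This leads to our question: which value of $\Psi_{\rm NIR}$ guarantees uniqueness on *every* network?

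Existing criteria leave this question open. Algebraic connectivity and related quantities certify solutions with suitably small angle differences, for suitably small injections [6], [7], but do not exclude stable solutions elsewhere. A virtual inductor can make a single grid-connected machine almost globally stable [8]. For identical oscillators on unweighted graphs, the critical minimum degree was recently determined [9], but Kron reduction produces highly nonuniform weights. The closest result is due to Rakoto Endor and Waldspurger [10] and McRae [11]: identical oscillators synchronize almost globally if the nonzero eigenvalues of the ordinary or normalized Laplacian have ratio less than 2. The constant 2 is optimal for general couplings [11]. In our setting, this criterion applies to zero set points and, in terms of $\Psi_{\rm NIR}$ alone, asks that the ratio be doubled.

We find the sharp thresholds for the lossless model with equal, fixed source voltage magnitudes. With $n$ identical inductors and arbitrary set points, the relative increase of $\Psi_{\rm NIR}$ needed in the worst case is asymptotic to $c_*\ln n$. No restriction is placed on the angles. With zero set points, an increase of one half suffices for all $n$, and no smaller constant does.

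Section II sets up the model. Section III treats arbitrary set points. Section IV treats zero set points and their perturbation by small loads and losses. Section V concludes.

## II. Model and Threshold Definition

Consider a connected network with $n\ge2$ buses, whose lines have resistance $r$ and inductance $\ell$ per unit length. Let $\mathcal L$ be its Laplacian, weighted by the inverse line lengths. An inverter is attached to bus $i$ through an inductor $\ell_{o_i}>0$, and $D=\operatorname{diag}(\ell_{o_i})$. By [1, Thm. 3],
$$\Psi_{\rm NIR}=(1+\kappa)\frac{\ell}{r},\qquad \kappa:=\lambda_2(A),\qquad A:=\frac{D\mathcal L}{\ell},$$
where $\lambda_2$ is the second smallest eigenvalue. We call $\kappa$ the *inductivity gain*. It does not depend on $r$. Except in Corollary 2, we neglect $r$ in the power flow equations.

Let $v_i=e^{j\theta_i}$ be the source voltages and $u_i$ the bus voltages, as phasors at frequency $\omega$. The injected currents $I$ satisfy $j\omega DI=v-u$ and $j\omega\ell I=\mathcal Lu$. With $\mathcal I$ the identity matrix, we obtain
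$$u=Kv,\qquad K:=(\mathcal I+A)^{-1}=\int_0^\infty e^{-t}e^{-tA}\,dt. \tag{1}$$
Products and functions of vectors are taken entrywise. Write
$$\bar v u=\rho+j\sigma,\qquad \rho,\sigma\in\mathbb R^n .$$
Inverter $i$ supplies the active power $P_i=-\sigma_i/(\omega\ell_{o_i})$. The droop law $\dot\theta_i=d_i(P_i^*-P_i)$, with any $d_i>0$, becomes
$$\dot\theta_i=\frac{d_i}{\omega\ell_{o_i}}(p_i+\sigma_i),\qquad p_i:=\omega\ell_{o_i}P_i^* . \tag{2}$$
We call $p$ the normalized set point. Passing to a rotating frame, we may assume $\sum_iP_i^*=0$. A *power flow* is an equilibrium of (2). Power flows that differ by a common rotation are identified.

Define
$$m_i=\frac{\ell_{o_i}^{-1}}{\sum_k\ell_{o_k}^{-1}},\qquad N=\frac1{\min_im_i},\qquad \mathbb Ef=\sum_im_if_i .$$
Thus $N=n$ for identical inductors. Put $\langle f,g\rangle=\mathbb E\bar fg$, $\|f\|_q=(\mathbb E|f|^q)^{1/q}$, and $\Pi f=(\mathbb Ef)\mathbf 1$. The matrix $A$ is self-adjoint for this inner product. The form $Q(f):=\langle f,Af\rangle$ is a sum of positive multiples of $|f_i-f_k|^2$ over the lines, and
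$$Q(f)\ge\kappa\big(\mathbb E|f|^2-|\mathbb Ef|^2\big). \tag{3}$$
The operators $e^{-tA}$ and $K$ are positive definite, with nonnegative entries and unit row sums. Hence $|u_i|\le1$ and $\mathbb Eu=\mathbb Ev=:s$. Moreover,
$$\|K-\Pi\|_{2\to2}=\frac1{1+\kappa},\qquad \|K-\Pi\|_{4\to4}\le\frac{2\sqrt2}{\kappa}. \tag{4}$$
For the second bound, $e^{-tA}-\Pi$ has $2$-norm $e^{-\kappa t}$ and $\infty$-norm at most $2$. By Riesz–Thorin interpolation its $4$-norm is at most $\sqrt2e^{-\kappa t/2}$, and we integrate in (1).

System (2) is a gradient flow, in a constant diagonal metric, of
$$W(\theta)=-\tfrac12\langle v,Kv\rangle-\mathbb E\,p\theta .$$
The Hessian form of $W$ is
$$H[h]=\mathbb E\rho h^2-\langle hv,K(hv)\rangle,\qquad h\in\mathbb R^n. \tag{5}$$

**Definition 1.** A power flow is *stable* if $H\ge0$. It is *strictly stable* if, in addition, $H$ vanishes only on constant vectors. The *uniqueness threshold* $\kappa_n$ is the supremum of $\kappa$ over all networks with $n$ identical output inductors that have two stable power flows for some set point. □

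Stability means that the linearization has no growing mode. Strict stability means exponential stability up to rotation. Our uniqueness results use the weaker notion, and our counterexamples satisfy the stronger one.

**Lemma 1.** *At a stable power flow, $\rho_i>0$ for all $i$, and*
$$2\,\mathbb E\rho\ge1+\langle v^2,Kv^2\rangle,\qquad |s|^2\ge\frac12-\frac1{1+\kappa}. \tag{6}$$

*Proof:* Coordinate vectors in (5) give $\rho_i\ge K_{ii}>0$. Next use the standard test vectors $h=\cos\theta$ and $h=\sin\theta$ (cf. [12]). For these, $hv$ equals $(v^2+1)/2$ and $(v^2-1)/(2j)$, and adding the two inequalities gives the first part of (6). The second follows from $\frac12\le\mathbb E\rho=\langle v,Kv\rangle\le|s|^2+(1+\kappa)^{-1}$. ∎

**Example 1** (*Uniform ring*). Take a ring with $n\ge5$ identical lines and inductors. The eigenvalues of $K$ are
$$K_k=\Big(1+\kappa\,\frac{\sin^2(\pi k/n)}{\sin^2(\pi/n)}\Big)^{-1},\qquad k\in\mathbb Z_n .$$
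The two *twisted states* $v_i=e^{\pm2\pi ji/n}$ satisfy $u=K_1v$, so they are power flows for $p=0$. As in [13], their Hessian is circulant, with eigenvalues $K_1-\frac12(K_{k-1}+K_{k+1})$. These are positive for $2\le k\le n-2$. For $k=\pm1$, positivity reads
$$\frac2{1+\kappa}>1+\frac1{1+4\kappa\cos^2(\pi/n)} .$$
Hence the twisted states are strictly stable exactly when
$$\kappa<\tfrac12\big(1-\tan^2(\pi/n)\big). \tag{7}$$
□

## III. Calculating the Threshold for Arbitrary Set Points

Put $T_*=\ln(1+\pi/\sqrt8)$, so that $c_*=1/(4T_*)$.

### A. Sufficient Inductivity

We first show that, at large gain, two stable power flows can coexist only if each has a bus voltage close to zero.

**Lemma 2.** *Let $0<c\le1$ and $\kappa\ge600/c^2$. A stable power flow with $\min_i|u_i|\ge c$ is the only stable power flow for its set point.*

*Proof:* Let $v$ be this flow, and let primes refer to any stable flow with the same set point, so $\sigma'=\sigma$. By (6), we may rotate the two flows so that $s,s'\in[\frac12,1]$. Write
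$$\rho+j\sigma=|u|e^{j\beta},\qquad \rho'+j\sigma=|u'|e^{j\beta'},$$
with $|\beta|,|\beta'|<\pi/2$. Define
$$\chi=\arg(u'/u)\in(-\pi,\pi],\qquad \eta=\tfrac12(\beta-\beta'+\chi),$$
so that $v'=e^{2j\eta}v$. Finally, set
$$S=\sin\eta,\quad C=\cos\eta,\quad b=\rho+\rho',\quad Z=(\rho'-\rho)C-\sigma S .$$

*Step 1: A consequence of stability.* Let $f=v'-v$. Then $|f|=2|S|$ and $Kf=\rho'v'-\rho v+j\sigma f$. It follows that $\langle f,Kf\rangle=2\,\mathbb E\,bS^2$ and
$$\operatorname{Im}(\bar vKf)=2S(\rho C+Z),\qquad \operatorname{Im}(\bar v'Kf)=2S(\rho'C-Z).$$
Stability and the positivity of $K$ give, for real $h$,
$$\mathbb E\rho h^2\ge\langle jhv,K(jhv)\rangle\ge2\,\mathbb E\,h\operatorname{Im}(\bar vKf)-\langle f,Kf\rangle .$$
Choose $h=\operatorname{Im}(\bar vKf)/\rho$, do the same for $v'$, and add:
$$\mathbb E\,S^2\Big[\frac{(\rho C+Z)^2}{\rho}+\frac{(\rho'C-Z)^2}{\rho'}-b\Big]\le0 .$$
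The bracket equals $Z^2(1/\rho+1/\rho')-bS^2$. Let $M=\max(b,c)\le2$. Since $1/\rho+1/\rho'\ge4/M$, we obtain
$$\mathbb E\,S^2\big(4Z^2/M-MS^2\big)\le0. \tag{8}$$

*Step 2: A pointwise bound.* Let $S_0,Z_0$ be the values of $S,Z$ with $\eta$ replaced by $(\beta-\beta')/2$. From $\sigma(\rho'-\rho)=|u||u'|\sin(\beta-\beta')$ we get
$$\sigma Z_0=S_0\big(|u||u'|+\rho\rho'\big).$$
We have $|u||u'|\ge c|\sigma|$, and also
$$|u||u'|\ge\big|\operatorname{Im}[(\rho+j\sigma)(\rho'+j\sigma)]\big|=b|\sigma| .$$
Hence $|Z_0|\ge M|S_0|$. This remains true where $\sigma=0$, because $S_0=0$ there. Since $|S-S_0|\le|\chi|/2$ and $|Z-Z_0|\le|\chi|$, it follows that $|Z|\ge M|S|-2|\chi|$. Therefore
$$4Z^2/M\ge8|S||Z|-4MS^2\ge4MS^2-16|S||\chi| .$$
Now (8) gives $3c\,\mathbb ES^4\le16\,\mathbb E|S|^3|\chi|$. By Hölder's inequality,
$$3c\|S\|_4\le16\|\chi\|_4. \tag{9}$$

*Step 3: The bus angles barely move.* The vector $g=v'/s'-v/s$ has mean zero, and $|g|\le2|f|+4\,\mathbb E|f|$. Thus $\|g\|_4\le12\|S\|_4$. For nonzero complex numbers, $|\arg(x'/x)|\le\pi|x'-x|/|x|$. Taking $x=u_i/s$ and $x'=u_i'/s'$ yields $|\chi|\le\pi|Kg|/c$. By (4) and (9),
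$$\kappa c^2\|S\|_4\le128\sqrt2\,\pi\|S\|_4 .$$
Since $128\sqrt2\,\pi<600$, we conclude that $S=0$ and $v'=v$. ∎

The next lemma excludes small voltages. Its proof traps the rescaled bus voltages in a growing convex set, which reaches the origin only near time $T_*$. The network mixes within a time of about $\ln N/(4\kappa)$. Comparing these two times produces $c_*$.

**Lemma 3.** *For every $\varepsilon>0$ there are $c\in(0,1]$ and $\kappa_0$, depending only on $\varepsilon$, with the following property. If $\kappa\ge\max\{\kappa_0,(1+\varepsilon)c_*\ln N\}$, then every stable power flow satisfies $\min_i|u_i|\ge c$.*

*Proof:* Fix $T<T_*$ and $q>2$ such that
$$(1-1/q)\,T>T_*/(1+\varepsilon). \tag{10}$$
Rotate the flow so that $s\ge0$. Since $\sqrt2(e^{T_*}-1)=\pi/2$, (6) provides a constant $\varphi_0<\pi/2$ such that, for large $\kappa$, we have $s\ge\frac12$ and
$$\varphi(t):=(e^t-1)/s\le\varphi_0\qquad(0\le t\le T).$$
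Put $X+jY=e^tu/s$. By (1),
$$(\partial_t+A)(X+jY)=\dot\varphi\,v. \tag{11}$$
Let $g(t)\in\mathbb R^n$ be the entrywise maximum of the four vectors
$$0,\qquad \cos\varphi-X,\qquad \pm Y\cos\varphi-X\sin\varphi .$$

*Step 1: A differential inequality.* We claim that, for almost every $t$,
$$(\partial_t+A)g\le\frac{2\dot\varphi}{\cos\varphi}\,g. \tag{12}$$
Fix a node and a time in $(0,T)$ at which the Lipschitz function $g$ is differentiable. Let $G$ be one of the four vectors attaining the maximum there. As $g\ge G$ everywhere, we have $(\partial_t+A)g\le(\partial_t+A)G$ at that node and time. We drop the node index. The case $G=0$ is immediate.

If $G=\pm Y\cos\varphi-X\sin\varphi$, then $G=g\ge0$ gives $\pm Y\ge X\tan\varphi$. Also $X\ge\cos\varphi-g$. By (11) and $|v|=1$,
$$\frac{(\partial_t+A)G}{\dot\varphi}\le1-(\pm Y\sin\varphi+X\cos\varphi)\le1-\frac X{\cos\varphi}\le\frac g{\cos\varphi}.$$

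If $G=\cos\varphi-X$, then $(\partial_t+A)G=\dot\varphi\,y$, where $y=-\operatorname{Re}v-\sin\varphi\le1$. We may assume $y>0$, so that $|\operatorname{Im}v|\le\cos\varphi$. Since $\rho>0$, we have $X\operatorname{Re}v+Y\operatorname{Im}v>0$. Hence
$$(y+\sin\varphi)X\le|Y|\cos\varphi\le g+X\sin\varphi .$$
Thus $yX\le g$, and $y\cos\varphi=yX+yg\le2g$. This proves (12).

Let $\Lambda=4e^T/\cos\varphi_0$. By (12), the vector $e^{-\Lambda t}e^{-(T-t)A}g(t)$ is entrywise nonincreasing. Therefore
$$g(T)\le e^{\Lambda T}x(T),\qquad x(t):=e^{-tA}g(0). \tag{13}$$

*Step 2: Mixing.* We have $0\le g(0)\le2|u-s|\le4$, so (4) gives $\|x(t)\|_2\le2/\kappa$. By Chebyshev's inequality, $\xi=\max(x-\kappa^{-1/2},0)$ is supported on a set of $m$-weight at most $4/\kappa$. Cauchy–Schwarz and (3) then give
$$Q(\xi^{q/2})\ge(\kappa-4)\,\mathbb E\xi^q .$$
We apply on each line the Stroock–Varopoulos inequality (see [14]),
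$$(a^{q-1}-b^{q-1})(a-b)\ge\frac{4(q-1)}{q^2}(a^{q/2}-b^{q/2})^2\qquad(a,b\ge0).$$
As $\xi$ is a nondecreasing, 1-Lipschitz function of $x$,
$$\frac d{dt}\mathbb E\xi^q=-q\langle\xi^{q-1},Ax\rangle\le-q\langle\xi^{q-1},A\xi\rangle\le-4\Big(1-\frac1q\Big)(\kappa-4)\,\mathbb E\xi^q .$$
Consequently,
$$\max_i\xi_i(T)^q\le4^qN\exp\big(-4(1-1/q)(\kappa-4)T\big).$$
By hypothesis, $\ln N\le4\kappa T_*/(1+\varepsilon)$. In view of (10), the right-hand side tends to zero as $\kappa\to\infty$, uniformly over the networks and flows considered. For large $\kappa_0$, (13) therefore gives $g(T)\le\frac12\cos\varphi_0$. Hence $X(T)\ge\frac12\cos\varphi_0$, and
$$\operatorname{Re}u_i\ge\tfrac14e^{-T}\cos\varphi_0=:c .$$
∎

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, whenever*
$$\kappa\ge\max\{C_\varepsilon,\ (1+\varepsilon)c_*\ln N\},$$
*system (2) has at most one stable power flow for each set point. The same conclusion holds if $\kappa\ge\max\{2400,\ 5(1+\ln N)\}$.*

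*Proof:* The first statement combines Lemmas 2 and 3. For the second, note that
$$|(e^{-tA}v)_i-s|\le\min\{2,\sqrt Ne^{-\kappa t}\}.$$
Splitting the integral in (1) at $t=\ln N/(2\kappa)$ gives $|u_i-s|\le(1+\ln N)/\kappa\le0.2$. At a stable flow, $|s|\ge0.7$ by (6). Lemma 2 now applies with $c=\frac12$. ∎

### B. Necessary Inductivity

For the converse, we build two feeders that turn the voltage by $+\pi/2$ and $-\pi/2$. A small ring attached to both ends then sees no voltage from the rest of the grid, and can carry a circulating flow in either direction.

**Theorem 2.** *Let $0<\alpha\le\beta<\pi/2$ with $\alpha<\pi/4$, and put*
$$T_{\alpha\beta}=\ln\Big(1+\frac{\cos\alpha}{\cos\beta}\big(e^{(\pi/2)\cot\beta}-1\big)\Big).$$
*For every $\varepsilon>0$ and all sufficiently large $n$, there are a network with $n$ identical output inductors and a set point such that*
$$\kappa\ge\Big(\frac1{4T_{\alpha\beta}}-\varepsilon\Big)\ln n,\qquad \max_i|p_i|\le\sin\beta+\varepsilon,$$
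*and (2) has two strictly stable power flows.*

*Proof:* We first work with nodes of integer multiplicities $\nu_i$, summing to $n$, and line weights $w_{ik}$:
$$(Af)_i=\nu_i^{-1}\sum_kw_{ik}(f_i-f_k),\qquad m_i=\nu_i/n .$$
This corresponds to inductors $\ell_o/\nu_i$ and line lengths $\ell_o/(\ell w_{ik})$. Step 6 passes to identical inductors.

Define $R(t)=\cos\alpha+(e^t-1)\cos\beta$ and $\psi(t)=\tan\beta\,\ln(R(t)/\cos\alpha)$, and let
$$u^*=e^{-t}Re^{j\psi},\qquad v^*=e^{j(\psi+\beta)} .$$
Then $u^*(0)=\cos\alpha$, $|u^*|\le1$, and
$$u^*+\dot u^*=v^*,\qquad \operatorname{Re}(\overline{v^*}u^*)>0,\qquad \psi(T_{\alpha\beta})=\pi/2. \tag{14}$$
Fix a small $\mu>0$ and let $T\in[T_{\alpha\beta}-\mu,T_{\alpha\beta}+\mu]$. The function $\operatorname{Re}u^*$ has opposite signs at the two ends of this interval. Below, $\gamma>0$ and all implied constants depend only on $\alpha,\beta,\mu$.

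*Step 1: The network.* For a large integer $J$, set
$$n_{J+1}=0,\qquad n_J=J^{10},\qquad n_k=\lceil n_{k+1}/(1-\mu)\rceil\quad(2\le k<J).$$
Given $n$, take the largest $J$ with $2Jn_2+6\le n$. Write $n=2n_1+n_0$ with $n_0\in\{5,6\}$. Then $n_1\ge Jn_2$ and
$$\ln n=(1+o(1))\,J\ln\frac1{1-\mu}. \tag{15}$$

Form a path on the nodes $-J,\dots,-1,1,\dots,J$, with multiplicities $\nu_{\pm k}=n_k-n_{k+1}\ge\mu n_k$. For $k\ge2$, the lines $\{k-1,k\}$ and $\{1-k,-k\}$ have weight $n_kJ/T$. The line $\{-1,1\}$ has weight $n_1J/(2T)$. Denote the operator of this path by $A_P$. Note that $m_{\pm1}=\frac12-O(1/J)$.

Let $A_R$ be the operator of a uniform ring with $n_0$ nodes and gain $1/5$. By (7), its twisted states are strictly stable. Add a ring of $n_0$ nodes of multiplicity one, with operator $(1+J)A_R$. Join each of its nodes to both $J$ and $-J$ by lines of weight $J/2$.

Since $\nu_{\pm J}=J^{10}$, the resulting operator satisfies
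$$\|A-A^0\|_{2\to2}=O(J^{-4}),\qquad A^0:=A_P\oplus\big(J\mathcal I+(1+J)A_R\big). \tag{16}$$
By the resolvent identity, the same bound holds for $K-(\mathcal I+A^0)^{-1}$. The ring block of $(\mathcal I+A^0)^{-1}$ is $(1+J)^{-1}(\mathcal I+A_R)^{-1}$.

*Step 2: The gain.* Let $f$ be real on the path, shifted so that $f_0:=(f_1+f_{-1})/2=0$. The half $k\ge1$ contributes $(J/T)\sum_{k\ge1}n_k(f_k-f_{k-1})^2$ to the line energy $\sum w_{ik}(f_i-f_k)^2$. Summation by parts and Cauchy–Schwarz give the discrete Hardy inequality
$$\sum_{k\ge1}\nu_kf_k^2=\sum_{k\ge1}n_k(f_k^2-f_{k-1}^2)\le\Big(\sum_{k\ge1}n_k(f_k-f_{k-1})^2\Big)^{1/2}\Big(\frac4\mu\sum_{k\ge1}\nu_kf_k^2\Big)^{1/2}.$$
The other half is identical, so $\lambda_2(A_P)\ge\mu J/(4T)$. The ring block of $A^0$ is at least $J$. For small $\mu$, (16) therefore yields
$$\kappa\ge\frac{\mu J}{4T}-O(J^{-4}). \tag{17}$$

*Step 3: The power flows.* Let $t_k=kT/J$. Set $v_1=e^{j\alpha}$, $v_k=v^*(t_k)$ for $k\ge2$, and $v_{-k}=\bar v_k$. On the ring, take either twisted state, rotated by any angle.

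Vectors supported on the ring and having zero sum form an invariant subspace of $A$. Hence the path voltages do not depend on the choice of ring state, and $u_{-k}=\bar u_k$ by symmetry. At a ring node $a$,
$$u_a=\frac{\frac56v_a+J\operatorname{Re}u_J}{1+J}. \tag{18}$$

We have $s=\cos\alpha+O(1/J)$. Since $\|u-s\|_2=O(1/J)$ by (4) and (17), also $u_1=\cos\alpha+O(1/J)$. Put $u_k^*=u^*(t_k)$. For $2\le k\le J$, Taylor's formula and $n_k/\nu_k\le1/\mu$ give
$$\frac{J}{T\nu_k}\big[n_k(u^*_k-u^*_{k-1})-n_{k+1}(u^*_{k+1}-u^*_k)\big]=\dot u^*(t_k)+O(1/J).$$
The ring contributes only $O(J^{-9})$ to $(Au)_J$. By (14), the errors $e_k=u_k-u_k^*$ thus satisfy $e_1=O(1/J)$ and
$$e_k+(A_Pe)_k=O(1/J)\qquad(2\le k\le J).$$
The maximum principle, applied to real and imaginary parts, gives
$$\max_{1\le k\le J}|u_k-u^*(t_k)|=O(1/J). \tag{19}$$

For large $J$, the intermediate value theorem now provides $T$ with $\operatorname{Re}u_J=0$. Fix this $T$ and define $p=-\sigma$. The set point is balanced, because $\mathbb E\sigma=\operatorname{Im}\langle v,Kv\rangle=0$. It vanishes on the ring by (18), and $|p_i|\le\sin\beta+O(1/J)$ by (19). For this single set point we have two disjoint circles of power flows, one for each direction of twist.

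*Step 4: Stability.* Suppose first that $h$ is supported on the path and $h_{-1}=-h_1$. Then
$$|\mathbb E\,hv|^2=h_1^2\sin^2\alpha+O(J^{-1/2})\|h\|_2^2 .$$
Furthermore, $\rho_{\pm1}=\cos^2\alpha+O(1/J)$, and the other $\rho_k$ on the path are bounded away from zero by (14) and (19). Since $\alpha<\pi/4$, (4) and (5) give $H[h]\ge\gamma\|h\|_2^2$ for large $J$.

Suppose next that $h$ is supported on the ring and has zero sum. By (16) and (18), the Hessian there is $(1+J)^{-1}$ times that of Example 1, up to $O(J^{-4})$. Thus $H[h]\ge\gamma J^{-1}\|h\|_2^2$.

The cross terms between path and ring are $O(J^{-4})$. Hence $H$ is positive definite on a subspace of codimension two. By Step 3, the indicators of the path and of the ring lie in its kernel. So $H\ge0$, and these two vectors span the kernel.

*Step 5: Strict stability.* Keep $p$ fixed and add a line of small weight $\delta$ between node $1$ and a ring node $a$. This does not decrease $\kappa$. Differentiating $K$ shows that $W$ changes by
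$$\frac\delta{2n}|u_a-u_1|^2+O(\delta^2),$$
where the last constant may depend on the network. Along either circle, $u_1\ne0$ is fixed while $u_a\ne0$ makes a full turn. So $|u_a-u_1|^2$ has a nondegenerate minimum on each circle.

By Step 4, the implicit function theorem eliminates the directions transverse to the circle, modulo common rotation. The reduced energy is a constant plus the expression above, with a remainder that is $O(\delta^2)$ in $C^2$. For small $\delta$, there is therefore a strictly stable power flow near each circle.

*Step 6: Identical inductors.* Replace node $i$ by a cluster of $\nu_i$ nodes of multiplicity one, each with the same $v_i$ and $p_i$. Replace each line by all lines between the two clusters, with weights $w_{ik}/(\nu_i\nu_k)$. Within each cluster, join all pairs by lines of very large weight.

The vectors that are constant on clusters form an invariant subspace, on which $A$ and $H$ are unchanged. Multiplication by $v$ or $\rho$ preserves this subspace and its orthogonal complement. On the complement, $A$ can be made arbitrarily large. Then $K<\min_i\rho_i$ there for both flows, so $H$ is positive definite there. The gain and the strict stability of both flows are preserved.

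Finally, (15) and (17) give
$$\frac\kappa{\ln n}\ge\frac{\mu}{4(T_{\alpha\beta}+\mu)\ln\frac1{1-\mu}}-o(1).$$
Choosing $\mu$ small proves the theorem. ∎

**Corollary 1.** *The uniqueness threshold of (2) satisfies*
$$\lim_{n\to\infty}\frac{\kappa_n}{\ln n}=\frac1{4\ln(1+\pi/\sqrt8)} .$$

*Proof:* Theorem 1 with $N=n$ gives the upper bound. For the lower bound, let $\alpha\to\pi/4$ and $\beta\to\pi/2$ in Theorem 2. Then $T_{\alpha\beta}\to T_*$. ∎

**Remark 1.** Light loading does not remove the logarithm. For $\alpha=\beta<\pi/4$ we have $T_{\alpha\beta}=(\pi/2)\cot\beta$. Normalized set points of size about $\sin\beta$ thus allow multistability at gains of about $(\tan\beta/2\pi)\ln n$, however small the fixed angle $\beta$ is. □

**Remark 2.** Theorem 1 concerns uniqueness, not existence. Large inductors also limit the power that can be transferred, since $|p_i|\le1$ at any power flow. The constants $600$ and $2400$ are not optimized and are too conservative for design. Only the coefficient $c_*$ is claimed to be sharp. □

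## IV. Calculating the Threshold for Zero Set Points

When $p=0$, each bus voltage at a stable flow is in phase with its source, so the feeders of Theorem 2 are unavailable. The threshold is then bounded, and long rings are the worst case.

**Theorem 3.** *Let $p=0$, and suppose that $\kappa\ge\frac12$, that is, $\Psi_{\rm NIR}\ge\frac{3\ell}{2r}$. Then the in-phase state $\theta_1=\dots=\theta_n$ is the only stable power flow of (2). It is strictly stable and attracts almost every initial condition. The constant $\frac12$ cannot be replaced by a smaller constant valid for all networks.*

*Proof:* Suppose that $v$ is a nonconstant stable power flow. Then $u=\rho v$ with $0<\rho\le1$. Put $M_1=\mathbb E\rho$ and $M_2=\mathbb E\rho^2$. Since $Q(u)=\langle u,v-u\rangle=M_1-M_2$, (3) gives
$$M_1\ge\tfrac32M_2-\tfrac12|s|^2. \tag{20}$$

Let $z=\rho v^2$ be the vector of bus voltages with all angles doubled. On each line,
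$$4|u_i-u_k|^2-|z_i-z_k|^2=3(\rho_i-\rho_k)^2+\rho_i\rho_k|v_i-v_k|^4 .$$
As $v$ is nonconstant and the network is connected,
$$Q(z)<4Q(u)=4(M_1-M_2). \tag{21}$$

For every complex vector $f$, completing the square gives
$$\langle v^2,Kv^2\rangle\ge2\operatorname{Re}\langle f,v^2\rangle-\langle f,(\mathcal I+A)f\rangle .$$
Take $f=(z+su)/2$. Using $(\mathcal I+A)u=v$ and $\langle u,v^2\rangle=\langle v,z\rangle=s$, we find
$$2\operatorname{Re}\langle f,v^2\rangle=M_1+|s|^2,$$
$$4\langle f,(\mathcal I+A)f\rangle=M_2+Q(z)+(2+M_1)|s|^2 .$$
By (21) and $M_1\le1$, it follows that $\langle v^2,Kv^2\rangle>\frac34M_2+\frac14|s|^2$. Now (6) yields
$$2M_1>1+\tfrac34M_2+\tfrac14|s|^2 .$$
Adding (20) and rearranging,
$$|s|^2>4-12M_1+9M_2=\mathbb E|3u-2v|^2\ge|\mathbb E(3u-2v)|^2=|s|^2,$$
a contradiction.

At the in-phase state, $H[h]=\langle h,(\mathcal I-K)h\rangle$, which gives strict stability. An analytic gradient flow on a compact manifold converges, from almost every initial condition, to a critical point with positive semidefinite Hessian. This is the standard consequence of the Łojasiewicz and center-stable manifold theorems (see [15, App. A]), and it proves the convergence claim. Sharpness follows from (7) as $n\to\infty$. ∎

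To compare with [11], note that the Kron-reduced coupling matrix is $\operatorname{diag}(m)K$. Its normalized Laplacian is similar to $\mathcal I-K$ and has condition number
$$\frac{\lambda_n(A)}{1+\lambda_n(A)}\cdot\frac{1+\kappa}{\kappa}.$$
This is less than 2 for all networks of gain $\kappa$ only if $\kappa\ge1$. At $\kappa=\frac12$ it approaches 3 on long rings. The improvement comes from (21), which uses the physical lines behind the reduced network.

**Example 2.** Consider ten inverters on a ring with line inductance $\ell_e$ and identical output inductors $\ell_o$. Then $\kappa=4\sin^2(\pi/10)\,\ell_o/\ell_e$. By (7), stable circulating flows persist for $\ell_o\le1.17\ell_e$. Theorem 3 excludes every stable state other than the in-phase one for $\ell_o\ge1.31\ell_e$. The condition number test requires more than $2.11\ell_e$. □

Uniqueness survives small loads and losses. For $r>0$, the model is (2) with $K$ replaced by $\big(\mathcal I+\frac{j\omega\ell}{r+j\omega\ell}A\big)^{-1}$.

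**Corollary 2.** *Fix the droop coefficients and a network with $\kappa\ge\frac12$. If $r$ and $p$ are sufficiently small, depending on these data, then exactly one frequency-synchronized solution has no exponentially growing mode, up to rotation. It is exponentially stable.*

*Proof:* Frequency-synchronized solutions are equilibria on the compact torus of angle differences, and the vector field depends smoothly on $(r,p)$. As $(r,p)\to0$, any limit of equilibria without growing modes is a stable power flow of the lossless, unloaded system. By Theorem 3 it is the in-phase state. That state is strictly stable, so the implicit function theorem gives exactly one nearby equilibrium, and it remains exponentially stable. ∎

**Remark 3.** The proofs of Theorems 1 and 3 use only that $\mathcal L/\ell$ is a connected weighted Laplacian. They therefore cover arbitrary positive line inductances and, after Kron reduction, additional buses with zero current injection. □

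## V. Conclusion

For lossless networks with equal, fixed source voltage magnitudes, the network inductivity ratio certifies uniqueness of the stable power flow. With $n$ identical inductors and arbitrary set points, the gain needed in the worst case is asymptotically $\ln n/\big(4\ln(1+\pi/\sqrt8)\big)$. With zero set points, the sharp size-independent gain is $\frac12$. Open problems include the exact value of $\kappa_n$ at practical network sizes, and the corresponding thresholds under substantial line resistance or voltage droop.
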